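# Guaranteed Gains from Combining Within-Area and Between-Area Estimators in Multivariate Mixed Linear Models

Claude

*Autonomous unpublished manuscript*

In the $p$-variate normal mixed linear model with equal replications and unit-level covariates, some regression coefficients can be estimated both within and between areas. With known covariance matrices, combining the two estimators reduces the risk of predicting the area means, under quadratic loss weighted by the inverse error covariance. This paper finds the share of that reduction which can be guaranteed when the weights are arbitrary functions of the within-area and between-area residual matrices. If these have $n\ge p+1$ and $m\ge p+4$ degrees of freedom, the largest guaranteed share is exactly

$$\frac{n}{n+p+1}\cdot\frac{(m-p)(m-p-3)}{(m-1)(m-p-1)},$$

and an explicit matrix weight attains it. For $n\ge p$ and $p\le m\le p+3$, no such weights guarantee a positive share. The condition $n\ge p+1$ in the formula cannot in general be weakened to $n\ge p$. For rules that are also nonlinear in the differences of the two estimators, a second bound is proved. Its ratio to the value above tends to one as $m-p\to\infty$ with the number of combined coefficients fixed.

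*Key words and phrases:* Multivariate mixed linear model, small area estimation, recovery of interblock information, common mean, relative savings loss, minimaxity, Wishart identity, Bartlett's decomposition.

*AMS subject classifications:* Primary 62C20, 62H12; Secondary 62J10, 62C12.

## 1 Introduction

Kubokawa and Srivastava (1999) obtained several families of improved empirical Bayes predictors in the multivariate mixed linear model with equal replications. In their last section they allowed the covariates to vary within areas. The regression coefficients then have two independent estimators, but their predictors use only the between-area one. They wrote down a combined estimator with estimated matrix weights and left its exact risk properties open. We ask how much their predictors can be improved by such a combination.

The combination problem is the recovery of interblock information, which goes back to Yates (1940). For a scalar response, Graybill and Deal (1959), Brown and Cohen (1974) and Khatri and Shah (1974) gave conditions under which estimated weights improve on a single estimator. For a vector response, Chiou and Cohen (1985) and Sugiura and Kubokawa (1988) compared unbiased estimators through their covariance matrices. Closest to our setting, Loh (1991) and Tsukuma and Konno (2002) derived matrix weights from unbiased risk estimates and assessed them by simulation. Ito and Kubokawa (2018) treated multivariate nested-error prediction by large-sample methods.

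We measure a rule by the ratio of its gain to the gain available with known covariance matrices. One minus this ratio is the relative savings loss of Efron and Morris (1972, 1976). A positive lower bound on the ratio is stronger than dominance, since a dominating rule may recover a negligible part of the available gain. To our knowledge, the best such bound has not been found before for matrix weights.

In Section 2, prediction and coefficient estimation are reduced to the same weighting problem. In Section 3, we construct a weight that guarantees the share displayed above when $n\ge p+1$ and $m\ge p+4$. It strictly improves every finite-risk predictor of Kubokawa and Srivastava that uses the between-area estimator alone. Its form, a Graybill–Deal type weight times a constant less than one, follows Brown and Cohen (1974). In Section 4, we prove that no weights based on the two residual matrices guarantee more, and we bound what nonlinear rules can guarantee. Section 5 gives the consequence for a common mean vector.

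## 2 The Model and Reduction to a Weighting Problem

Consider the model

$$y_{il}=\beta b_{il}+\alpha_i+\epsilon_{il},\qquad i=1,\dots,k,\quad l=1,\dots,r, \tag{2.1}$$

where $\beta$ is $p\times q$, the $b_{il}$ are known, and $\alpha_i\sim\mathcal N_p(0,\Sigma_A)$ and $\epsilon_{il}\sim\mathcal N_p(0,\Sigma)$ are all independent. The parameter is $\omega=(\beta,\Sigma,\Sigma_A)$, with $\Sigma$ and $\Sigma_A$ positive definite. Put $\Sigma_2=\Sigma+r\Sigma_A$. Inequalities between symmetric matrices refer to the Loewner order, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

Let $\bar Y$ and $\bar B$ have the area means of the responses and covariates as columns. We predict $\Theta=\beta\bar B+(\alpha_1,\dots,\alpha_k)$ with risk

$$\mathcal R(\hat\Theta,\omega)=E\operatorname{tr}(\hat\Theta-\Theta)'\Sigma^{-1}(\hat\Theta-\Theta).$$

Let $M_1=\sum_{i,l}(b_{il}-\bar b_i)(b_{il}-\bar b_i)'$ and $M_2=r\bar B\bar B'$ have ranks $q_1$ and $q_2$. Assume that $M_1+M_2$ is nonsingular and that $d=q_1+q_2-q\ge1$, so that there is something to combine. After a linear change of the covariates, both matrices are diagonal. Exactly $d$ diagonal positions are positive in both, and we arrange that $(M_1)_{jj}=1/t_j$ and $(M_2)_{jj}=1$ for $j=1,\dots,d$.

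The within-area and between-area regressions give independent statistics

$$\hat\beta_{1j}\sim\mathcal N_p(\beta_j,t_j\Sigma),\qquad \hat\beta_{2j}\sim\mathcal N_p(\beta_j,\Sigma_2),\qquad j=1,\dots,d,$$

$$S\sim\mathcal W_p(\Sigma,n),\quad n=k(r-1)-q_1,\qquad W\sim\mathcal W_p(\Sigma_2,m),\quad m=k-q_2.$$

Here $\beta_j$ is the $j$th column of $\beta$, $S$ is the within-area residual sum of squares and products, and $W=r(\bar Y-\hat\beta_2\bar B)(\bar Y-\hat\beta_2\bar B)'$. We assume $n\ge p$ and $m\ge p$ throughout. Write

$$x_j=\hat\beta_{2j}-\hat\beta_{1j},\qquad V_j=\Sigma_2+t_j\Sigma,\qquad \Delta_j=\Sigma V_j^{-1},$$

so that $x_j\sim\mathcal N_p(0,V_j)$.

The predictors in (7.3) of Kubokawa and Srivastava (1999) are

$$\hat\Theta^{EB}=\bar Y-\hat\Delta(\bar Y-\hat\beta_2\bar B), \tag{2.2}$$

where $\hat\Delta=\hat\Sigma\hat\Sigma_2^{-1}$ is based on $(S,W)$. Fix any one with finite risk. Let $f_j'$ be $\sqrt r$ times the $j$th row of $\bar B$, so that $f_1,\dots,f_d$ are orthonormal.

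A *correction* $\delta$ is a family of measurable $p$-vectors $\delta_j(S,W,x_1,\dots,x_d)$. It defines

$$\hat\Theta(\delta)=\hat\Theta^{EB}-r^{-1/2}\sum_{j=1}^d\delta_jf_j',\qquad \hat\beta_j(\delta)=\hat\beta_{1j}+t_j\delta_j .$$

We call $\delta$ *linear* if $\delta_j=K_j(S,W)x_j$ for measurable $p\times p$ weights $K_j$. No equivariance of the weights is required. Substituting the combined estimator of Kubokawa and Srivastava for $\hat\beta_2$ in (2.2) gives the linear correction with $K_j=\hat\Sigma(\hat\Sigma_2+t_j\hat\Sigma)^{-1}$.

Define

$$D_j=E(\delta_j-\Delta_jx_j)'\Sigma^{-1}(\delta_j-\Delta_jx_j),\qquad G_j=\operatorname{tr}\Delta_j-D_j .$$

The correction changes the prediction error only in the directions $f_j$. There, the scaled error of (2.2) is $\sqrt r(\bar Y-\Theta)f_j$. Its covariance with $x_j$ is $\Sigma$, and its conditional mean given $(S,W,x_1,\dots,x_d)$ is $\Delta_jx_j$. Similarly, $\hat\beta_{1j}-\beta_j$ has conditional mean $-t_j\Delta_jx_j$. Hence

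$$\mathcal R(\hat\Theta(\delta),\omega)=\mathcal R(\hat\Theta^{EB},\omega)-\frac1r\sum_jG_j, \tag{2.3}$$

$$E(\hat\beta_j(\delta)-\beta_j)'\Sigma^{-1}(\hat\beta_j(\delta)-\beta_j)=pt_j-t_j^2G_j. \tag{2.4}$$

With known covariance matrices the best correction is $\delta_j=\Delta_jx_j$, which corresponds to generalized least squares and has $G_j=\operatorname{tr}\Delta_j$. For fixed $a_j\ge0$ with $\sum a_j=1$, define the *recovered share*

$$\mathcal E(\delta,\omega)=\frac{\sum_ja_jG_j}{\sum_ja_j\operatorname{tr}\Delta_j}.$$

Equal $a_j$ give the prediction problem, and $a_j=1$ gives the estimation of $\beta_j$. We seek to maximize the *guaranteed share* $\inf_\omega\mathcal E(\delta,\omega)$.

## 3 A Damped Combined Estimator

### 3.1 The guaranteed share

Put $N=n+p+1$ and $\gamma=n/N$. For $m\ge p+4$, put

$$c=\frac{(m-p)(m-p-3)}{m-1},\qquad \kappa=\frac{\gamma c}{m-p-1}.$$

The constant $c$ comes from the standard moments of $W_0\sim\mathcal W_p(I,m)$ (see Haff (1979)):

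$$EW_0^{-1}=\frac{I}{m-p-1},\qquad EW_0^{-2}=\frac{I}{c(m-p-1)}. \tag{3.1}$$

Let $\delta^*$ be the linear correction with weights

$$K_j^*=\frac{S}{n+p+1}\left(\frac{t_jS}{n}+\frac Wc\right)^{-1}. \tag{3.2}$$

**Proposition 1.** *If $n\ge p+1$ and $m\ge p+4$, then $\delta^*$ satisfies $G_j\ge\kappa\operatorname{tr}\Delta_j$ for every $j$, every $t_j>0$ and all positive definite $\Sigma$ and $\Sigma_2$.*

The restriction $\Sigma_2>\Sigma$ is not needed here. Equations (2.3) and (2.4) give the following.

**Corollary 1.** *If $n\ge p+1$ and $m\ge p+4$, then for every predictor (2.2) with finite risk and every $\omega$,*

$$\mathcal R(\hat\Theta(\delta^*),\omega)\le\mathcal R(\hat\Theta^{EB},\omega)-\frac\kappa r\sum_{j=1}^d\operatorname{tr}\Delta_j .$$

*Also, $\hat\beta_j(\delta^*)$ is unbiased and dominates $\hat\beta_{1j}$ relative to the risk (2.4).*

### 3.2 Three inequalities for Wishart matrices

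Let $nU\sim\mathcal W_p(\Sigma_1,n)$ be independent of $W$, with $\Sigma_1>0$. For fixed $B>0$ and $C\ge0$, write

$$R=(U+B)^{-1},\quad H=UR,\quad \tau=\operatorname{tr}H,\quad Q(B,C)=E_U\operatorname{tr}(\Sigma_1^{-1}HCH').$$

The first lemma shows that treating $W/c$ as the true $\Sigma_2$ understates the gain on average. The other two account separately for estimating $\Sigma_1$ and $\Sigma_2$.

**Lemma 1.** *If $n\ge p+1$ and $m\ge p+4$, then $E_WQ(W/c,\Sigma_2)\le E_WQ(W/c,W/c)$.*

**Lemma 2.** *If $n\ge p+1$, then for every fixed $B>0$,*

$$2E_U\tau-\gamma Q(B,\Sigma_1+B)\ge\operatorname{tr}\Sigma_1(\Sigma_1+B)^{-1}.$$

**Lemma 3.** *If $m\ge p+4$, then*

$$E_W\operatorname{tr}\Sigma_1(\Sigma_1+W/c)^{-1}\ge\frac{c}{m-p-1}\operatorname{tr}\Sigma_1(\Sigma_1+\Sigma_2)^{-1}.$$

### 3.3 Proofs

**Proof of Proposition 1.** A linear correction has $G_j=E[2\operatorname{tr}K_j-\operatorname{tr}\Sigma^{-1}K_jV_jK_j']$. Take $\Sigma_1=t_j\Sigma$, $U=t_jS/n$ and $B=W/c$. Then $t_jK_j^*=\gamma H$, so

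$$t_jG_j=\gamma E_W\left[2E_U\tau-\gamma Q(B,\Sigma_1+\Sigma_2)\right].$$

Since $Q$ is linear in its second argument, Lemmas 1, 2 and 3, applied in this order, give

$$t_jG_j\ge\kappa\operatorname{tr}\Sigma_1(\Sigma_1+\Sigma_2)^{-1}=\kappa t_j\operatorname{tr}\Delta_j.\qquad\square$$

The quantities in the lemmas are invariant under simultaneous congruence of the covariance matrices and their estimates. We need the following form of the Stein–Haff identity (Haff (1979), Stein (1981)). Let $\Sigma_1=I$. Suppose that a matrix function $M(U)$ and a scalar function $\varphi(U)$ have differentials $dM=\sum_lX_l\,dU\,Z_l$ and $d\varphi=\operatorname{tr}(J\,dU)$, with $J$ symmetric. Then

$$nE[\varphi\operatorname{tr}M(U-I)]=E\Big[\varphi\sum_l\{\operatorname{tr}X_l\operatorname{tr}(Z_lU)+\operatorname{tr}(X_l'Z_lU)\}+2\operatorname{tr}(JMU)\Big]. \tag{3.3}$$

To see this, write $U=YY'/n$ with $Y$ a $p\times n$ standard normal matrix. Then $E\operatorname{tr}Y'(\varphi MY)$ is the expected divergence of $\varphi MY$. The linear maps $dY\mapsto X\,dY\,Z$ and $dY\mapsto X\,dY'Z$ have traces $\operatorname{tr}X\operatorname{tr}Z$ and $\operatorname{tr}X'Z$, which gives (3.3). In every use below, the functions and their derivatives have polynomial growth in $Y$, because $R\le B^{-1}$ and $n-\tau\ge1$.

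Take $\varphi=1$ and $M=HCR$, for which $dM=(I-H)\,dU\,RCR-HCR\,dU\,R$. We obtain

$$nQ(B,C)=E_U\operatorname{tr}\left[CR\{(N-2\tau)H-2H^2\}\right]. \tag{3.4}$$

By invariance this holds for every $\Sigma_1$. The integrand is nonnegative when $n\ge p+1$, since the eigenvalues of $H$ lie in $(0,1)$ and $N\ge2p+2$.

**Proof of Lemma 1.** We first prove a general inequality. Let $\Phi$ be a smooth concave function on the positive definite matrices, with bounded first and second derivatives. With $L=W^{-1}$ and $J=\nabla\Phi(L)$, we claim that

$$c\,E\operatorname{tr}(\Sigma_2LJL)\le E\operatorname{tr}(LJ). \tag{3.5}$$

Adjoin an independent $x\sim\mathcal N_p(0,\Sigma_2)$ and put $\tilde W=W+xx'$. The vector $v=\tilde W^{-1/2}x$ is independent of $\tilde W$ and is distributed as $p$ coordinates of a uniform unit vector in $\mathbb R^{m+1}$. Thus $z=v/\sqrt{1-\|v\|^2}$ has density $f(z)\propto(1+\|z\|^2)^{-(m+1)/2}$, and $s=\|z\|^2$ is a ratio of independent $\chi^2_p$ and $\chi^2_{m-p+1}$ variables. Moreover,

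$$L=\tilde W^{-1/2}(I+zz')\tilde W^{-1/2},\qquad Lx=\sqrt{1+s}\,\tilde W^{-1/2}z .$$

Condition on $\tilde W$. Let $J_z$ be the gradient at $I+zz'$ of the concave function $\Psi(X)=\Phi(\tilde W^{-1/2}X\tilde W^{-1/2})$. Then

$$x'LJLx=(1+s)z'J_zz,\qquad \operatorname{tr}LJ=\operatorname{tr}(I+zz')J_z .$$

For a fixed unit vector $u$ and $z=\sqrt s\,u$, the quantity $u'J_zu=\frac{d}{ds}\Psi(I+suu')$ is nonincreasing in $s$. Apply Chebyshev's covariance inequality under the law of $s$ weighted by $s$, and average over $u$. This gives

$$E[(1+s)z'J_zz]\le\frac{E[s(1+s)]}{Es}\,E[z'J_zz]=\frac{m-1}{m-p-3}\,E[z'J_zz]. \tag{3.6}$$

Next, the row-wise divergence of $(I+zz')f(z)$ is $-(m-p)zf(z)$. Let $\dot F$ be the Jacobian matrix of $F(z)=J_zz$. Integration by parts gives

$$(m-p)E[z'J_zz]=E\operatorname{tr}(I+zz')\dot F.$$

This is valid because $F=O(\|z\|)$, $\dot F=O(1+s)$ and $m\ge p+4$. By concavity, every vector $a$ satisfies

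$$a'\dot Fa=a'J_za+\tfrac12\Psi''(az'+za',\,az'+za')\le a'J_za.$$

Hence $(m-p)E[z'J_zz]\le E\operatorname{tr}(I+zz')J_z$. Together with (3.6), this proves (3.5).

Now put $B=W/c$ in (3.4), condition on $U$, and apply a congruence that makes $cU=I$. Then $H=L(I+L)^{-1}$ and $R=cH$. Take

$$\Phi(L)=N\operatorname{tr}H-(\operatorname{tr}H)^2-\operatorname{tr}H^2 .$$

As a function of $H$ on $0\le H\le I$, this is concave. It is also nondecreasing, since its gradient $(N-2\tau)I-2H$ is nonnegative definite. The map $L\mapsto I-(I+L)^{-1}$ is matrix concave, so $\Phi$ is concave in $L$. Its derivatives are bounded, and

$$J=(I+L)^{-2}\{(N-2\tau)I-2H\}.$$

The integrand of (3.4) is therefore $c\operatorname{tr}(CLJL)$. For $C=\Sigma_2$ and $C=W/c$, its expectations are the two sides of (3.5). $\square$

**Proof of Lemma 2.** Take $\Sigma_1=I$ and put $P=(I+B)^{-1}$. Choose $A$ with

$$U=A\operatorname{diag}(h_i)A',\qquad B=A\operatorname{diag}(\nu_i)A',\qquad h_i+\nu_i=1.$$

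For symmetric $C$, let $[C]_i=(A^{-1}CA'^{-1})_{ii}$. For polynomials $f$ and $g$, the matrix $Rf(H)$ is symmetric, and

$$\operatorname{tr}CRf(H)=\sum_i[C]_if(h_i),\qquad \operatorname{tr}Rf(H)\,C\,Rg(H)U=\sum_i[C]_ih_if(h_i)g(h_i). \tag{3.7}$$

Write

$$\sigma_i=[I]_i,\quad \pi_i=[I-P]_i,\quad \sigma_+=\sum_i\sigma_i,\quad \pi_+=\sum_i\pi_i,$$

$$\eta=\sum_ih_i\nu_i,\qquad \zeta=n-\tau=n-p+\sum_i\nu_i .$$

Note that $\zeta\ge2\nu_i$. For every real $\lambda$ we have $I-P\le\lambda^2I+(1-\lambda)^2B$, so $\pi_i\le\lambda^2\sigma_i+(1-\lambda)^2\nu_i$. Minimizing over $\lambda$, and taking $\lambda=0$ and $\lambda=\nu_i$, we get

$$\frac1{\pi_i}\ge\frac1{\sigma_i}+\frac1{\nu_i},\qquad \pi_i\le\nu_i,\qquad \pi_i\le\sigma_i\nu_i+h_i\nu_i. \tag{3.8}$$

We apply (3.3) to four matrices. The last column of the table uses $U-I=R^{-1}-P^{-1}$ and $I-P=BP$.

| $M$ | $dM$ | $\operatorname{tr}M(U-I)$ |
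|---|---|---|
| $RH$ | $R(I-H)\,dU\,R-R\,dU\,RH$ | $\sum h_i^2-\sum\sigma_ih_i$ |
| $(I-P)R$ | $-(I-P)R\,dU\,R$ | $\tau-\operatorname{tr}P$ |
| $R$ | $-R\,dU\,R$ | $\tau-\sigma_+$ |
| $(I-P)RBR$ | $-(I-P)(R\,dU\,RBR+RBR\,dU\,R)$ | $\eta-\pi_+$ |

In the first two cases take $\varphi=1$. In the last two, let $\varphi$ be $\eta/\zeta$ or $\tau/\zeta$, and put $\varphi_i=\partial\varphi/\partial h_i$. Since $dH=(I-H)\,dU\,R$, the gradient of $\varphi$ is $A'^{-1}\operatorname{diag}(\nu_i\varphi_i)A^{-1}$. Using (3.7) and $RBR=R(I-H)$, we obtain

$$E\sum_i\sigma_ih_i(n-\tau-h_i)=E\Big[n\sum_ih_i^2-\sum_i\sigma_i(\eta+h_i\nu_i)\Big], \tag{3.9}$$

$$n(\operatorname{tr}P-E\tau)=E\sum_i\pi_i(\tau+h_i), \tag{3.10}$$

$$nE[\varphi\tau]=E\sum_i\sigma_i\{\varphi(\zeta-h_i)+2h_i\nu_i\varphi_i\}, \tag{3.11}$$

$$nE[\varphi\eta]=E\sum_i\pi_i\{\varphi(\zeta-\eta+h_i\tau-2h_i\nu_i)+2h_i\nu_i^2\varphi_i\}. \tag{3.12}$$

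Let $\mathcal T$ be $n$ times the difference between the left and right sides in the lemma. By (3.4) and $2/N\ge1/n$,

$$\mathcal T\ge E\Big[2n\tau-\sum_i(\sigma_i+\nu_i)h_i(n-\tau-h_i)\Big]-n\operatorname{tr}P .$$

Substituting (3.9) and (3.10) gives

$$\mathcal T\ge E\Big[\tau\eta+\eta\sigma_+-\tau\pi_++\sum_ih_i(h_i\nu_i+\sigma_i\nu_i-\pi_i)\Big]. \tag{3.13}$$

To control $\eta\sigma_+-\tau\pi_+$, we evaluate $nE[\tau\eta/\zeta]$ in two ways. First use $\varphi=\eta/\zeta$ in (3.11), so that $\varphi_i=(1-2h_i)/\zeta+\eta/\zeta^2$. Since $\zeta\ge2\nu_i$ and $1-2h_i\le\nu_i^2$,

$$nE\frac{\tau\eta}\zeta\le E\Big[\eta\sigma_++\frac2\zeta\sum_i\sigma_ih_i\nu_i^3\Big].$$

Next use $\varphi=\tau/\zeta$ in (3.12), so that $\varphi_i=n/\zeta^2\ge1/\zeta$. Then

$$nE\frac{\tau\eta}\zeta\ge E\Big[\tau\pi_+-\frac{\tau\eta\pi_+}\zeta+\frac1\zeta\sum_i\pi_ih_i\{2\nu_i^2-\tau(2\nu_i-\tau)\}\Big].$$

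These two inequalities turn (3.13) into $\mathcal T\ge E\sum_ih_i(T_{1i}+\tau T_{2i}/\zeta)$, where

$$T_{1i}=h_i\nu_i+\Big(1-\frac{2\nu_i^2}\zeta\Big)(\sigma_i\nu_i-\pi_i),\qquad T_{2i}=\nu_i(\zeta-\pi_+)-\pi_i(2\nu_i-\tau).$$

We show that each summand is nonnegative, dropping the index $i$. By (3.8) and $0\le1-2\nu^2/\zeta\le1$, we have $T_1\ge0$. Also $\zeta-\pi_+\ge1+\nu-\pi$, so

$$T_2\ge\nu(1+\nu-3\pi)+\pi\tau\ge-\pi(\nu-\tau).$$

Only the case $T_2<0$ remains. In that case $\tau<\nu$ and $3\pi>1+\nu$, so $\nu>1/2$ and $\pi>2\nu/3$. The first inequality in (3.8) then gives $\sigma>3\pi$. Hence $\sigma\nu-\pi\ge\pi\nu$, and

$$\zeta T_1\ge(\zeta-2\nu^2)\pi\nu .$$

If $n\ge3$, then $\zeta-2\nu^2\ge\nu-\tau$. If $n=2$, then $p=1$ and $\tau=1-\nu$, so $\zeta-2\nu^2=\tau(1+2\nu)\ge\tau$. In both cases $\zeta T_1\ge\pi\tau(\nu-\tau)\ge-\tau T_2$. Thus $\mathcal T\ge0$. $\square$

**Proof of Lemma 3.** Take $\Sigma_2=I$, and put $X=cW^{-1}$ and $P=(I+\Sigma_1^{-1})^{-1}$. The inequality $Z^{-1}\ge2P-PZP$ for $Z>0$ gives

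$$(\Sigma_1^{-1}+X)^{-1}\ge P+P^2-PXP.$$

Since $\operatorname{tr}XPXP\le\operatorname{tr}X^2P^2$,

$$\operatorname{tr}\Sigma_1(\Sigma_1+W/c)^{-1}=\operatorname{tr}X(\Sigma_1^{-1}+X)^{-1}\ge\operatorname{tr}XP+\operatorname{tr}(X-X^2)P^2 .$$

By (3.1), $EX=EX^2=cI/(m-p-1)$. Taking expectations completes the proof. $\square$

## 4 Limits of Improvement

### 4.1 Optimality of the guaranteed share

Set $\kappa=0$ when $p\le m\le p+3$, and define

$$\bar\kappa=\frac{n}{n+p+1}\cdot\frac{m+d-p-1}{m+d}.$$

**Proposition 2.** *Let $n\ge p$ and $m\ge p$, and fix any $t_1,\dots,t_d>0$.*

(1) *Every linear correction satisfies $\inf_\omega\mathcal E(\delta,\omega)\le\kappa$.*

(2) *Every correction satisfies $\inf_\omega\mathcal E(\delta,\omega)\le\bar\kappa$.*

The infima are over the parameter space of (2.1), where $\Sigma_2>\Sigma$. Combining Propositions 1 and 2 gives the main result.

**Corollary 2.** *If $n\ge p+1$ and $m\ge p+4$, then for all $t_1,\dots,t_d>0$,*

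$$\max_{\delta\ \mathrm{linear}}\ \inf_\omega\ \mathcal E(\delta,\omega)=\frac{n}{n+p+1}\cdot\frac{(m-p)(m-p-3)}{(m-1)(m-p-1)},$$

*and $\delta^*$ attains the maximum.*

In particular, weights built from the James–Stein, Stein, Efron–Morris or truncated estimators of Kubokawa and Srivastava cannot guarantee more than (3.2).

**Remark 1.** Part (2) covers weights that also use the $x_j$, such as those from restricted maximum likelihood. Under the conditions of Corollary 2,

$$\frac{\kappa}{\bar\kappa}\ge1-\frac{d+2}{m-p+d-1},$$

and for $d=1$ the ratio equals $1-2(p+2)/\{(m-1)(m-p-1)\}$. So $\delta^*$ is asymptotically maximin among all corrections when $d$ is fixed and $m-p\to\infty$, uniformly in $p$ and $n\ge p+1$.

As an example, take three responses and twenty areas of four units, with an intercept and two covariates that are estimable both within and between areas. Then $(n,m,d)=(58,17,2)$. The correction $\delta^*$ guarantees more than 69% of the available gain, and no correction guarantees 74%.

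### 4.2 The condition on $n$ and the need for damping

**Proposition 3.** *Let $d=1$, $t=t_1$, $n\ge p\ge2$ and $m\ge p$.*

(1) *We have*

$$\limsup_{t\to\infty}\ \sup_{\delta\ \mathrm{linear}}\ \inf_\omega\mathcal E(\delta,\omega)\le\frac{n-2}{n+p-3}.$$

(2) *If $n\ge3$ and $a>0$ is fixed, the plug-in weight $K=aS(atS+W)^{-1}$ satisfies*

$$\limsup_{t\to\infty}\ \inf_\omega\mathcal E(\delta,\omega)\le\frac{n-p-1}{n-2}.$$

At $n=p$, the bound in (1) is $(p-2)/(2p-3)$, which is less than $\gamma=p/(2p+1)$. Since $\kappa\to\gamma$ as $m\to\infty$, the formula of Corollary 2 fails at $n=p\ge2$ for large $m$ and then large $t$.

The bound in (2) is less than $\gamma$ when $2n<(p+1)^2$. At $n=p+1$ it is zero, whereas the share guaranteed by $\delta^*$ tends to $1/2$ as $m\to\infty$. This is the reason for the two different divisors of $S$ in (3.2).

### 4.3 Proofs

We choose parameters for which the available gain lies almost entirely in one direction. The limiting problems are invariant under triangular groups, and we apply the Hunt–Stein averaging argument (Kiefer (1957); see also James and Stein (1961)) in the following form.

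Let $\mathcal G$ be a solvable matrix Lie group, and let $\rho$ be a continuous linear representation of $\mathcal G$ on a Euclidean space. Let $\xi\in\mathcal G$ and $O$ be independent random elements, and let $\psi(\xi,O)$ be a square-integrable target in that space. For compact $\mathcal C\subset\mathcal G$ containing the identity, put

$$I_{\mathcal C}=E_O\inf_bE_\xi\left[1_{\mathcal C}(\xi)\|\rho(\xi)b-\psi(\xi,O)\|^2\right].$$

**Lemma 4.** *For $0<\varepsilon<1$ there is a compactly supported probability measure $\Pi$ on $\mathcal G$, depending only on $\mathcal C$ and $\varepsilon$, such that every measurable $\phi$ satisfies*

$$\int E\|\rho(g)^{-1}\phi(g\xi,O)-\psi(\xi,O)\|^2\,\Pi(dg)\ge(1-\varepsilon)I_{\mathcal C}.$$

**Proof.** Let $\mu$ be right Haar measure. Solvable groups are amenable. By Emerson and Greenleaf (1967), there is therefore a compact $F_0$ of positive measure such that $F=F_0\mathcal C^{-1}$ satisfies $\mu(F_0)\ge(1-\varepsilon)\mu(F)$. Let $\Pi$ be $\mu$ normalized on $F$.

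Put $b(y,O)=\rho(y)^{-1}\phi(y,O)$ and substitute $y=g\xi$. If $y\in F_0$ and $\xi\in\mathcal C$, then $g\in F$. So the integral is at least

$$\frac1{\mu(F)}\int_{F_0}E\left[1_{\mathcal C}(\xi)\|\rho(\xi)b(y,O)-\psi(\xi,O)\|^2\right]\mu(dy)\ge(1-\varepsilon)I_{\mathcal C}.\qquad\square$$

Below, $e$ is the last coordinate vector of $\mathbb R^p$, and triangular matrices have positive diagonals. We use independent Bartlett factors: $\xi_1$ is upper triangular with $\xi_1\xi_1'\sim\mathcal W_p(I,n)$, and $\xi_2$ is lower triangular with $\xi_2\xi_2'\sim\mathcal W_p(I,m)$. Their last diagonal entries are $u$ and $w$. Thus $u^2\sim\chi^2_n$, $w^2\sim\chi^2_{m-p+1}$, and $\|\xi_1e\|^2-u^2\sim\chi^2_{p-1}$ is independent of $u$. In particular,

$$Eu^2=n,\qquad E[u^2\|\xi_1e\|^2]=nN. \tag{4.1}$$

The law of each factor is invariant under conjugation by diagonal sign matrices. We take $\mathcal C$ to be a product of compact sets with the same invariance, and finally let it increase to the whole group.

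**Proof of Proposition 2.** Let $\mathcal G$ consist of the pairs $g=(A,T)$, with $A$ upper and $T$ lower triangular, and let $\xi=(\xi_1,\xi_2)$. For large $s$, put

$$\Gamma=\operatorname{diag}(s^2,\dots,s^2,s),\qquad \Sigma=AA',\qquad \Sigma_2=\Gamma TT'\Gamma,$$

$$\Lambda=A'\Gamma^{-1}T'^{-1},\qquad \lambda=A_{pp}/T_{pp}.$$

As $s\to\infty$, we have $(s/\lambda)\Lambda\to ee'$ uniformly on compact subsets of $\mathcal G$. On any such subset, $\Sigma_2>\Sigma$ for large $s$, because $\Lambda\to0$. Since $A^{-1}\Delta_j\Gamma T=\Lambda(I+t_j\Lambda'\Lambda)^{-1}$, we also have, uniformly on compact sets,

$$\frac s\lambda A^{-1}\Delta_j\Gamma T\to ee',\qquad \frac{s^2}{\lambda^2}\operatorname{tr}\Delta_j\to1. \tag{4.2}$$

(1) Represent the data as $S=A\xi_1\xi_1'A'$ and $W=\Gamma T\xi_2\xi_2'T'\Gamma$, which are functions of $g\xi$. Since $V_j\ge\Sigma_2$,

$$D_j\ge E\|A^{-1}(K_j-\Delta_j)\Gamma T\|^2 .$$

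Take $\rho(g)b=\lambda AbT^{-1}$, $\phi_j=sK_j\Gamma$ and $\psi=ee'$, with $O$ constant. By (4.2) and the triangle inequality in $L^2$, for all large $s$ and all $g$ in the support of $\Pi$,

$$\frac{D_j}{\operatorname{tr}\Delta_j}\ge(1-\varepsilon)E\|\rho(g)^{-1}\phi_j-\psi\|^2-\varepsilon. \tag{4.3}$$

By (4.2), we also have $1-\mathcal E\ge(1-\varepsilon)\sum_ja_jD_j/\operatorname{tr}\Delta_j$ there. Average over $\Pi$, apply Lemma 4, and let $\varepsilon\to0$. This yields

$$\sup_\omega\{1-\mathcal E(\delta,\omega)\}\ge I_{\mathcal C}. \tag{4.4}$$

It remains to minimize $E[1_{\mathcal C}\|(u/w)\xi_1b\xi_2^{-1}-ee'\|^2]$ over $b$. By sign invariance, the quadratic part is diagonal in the entries of $b$. The linear part involves only $b_{pp}$, because $e'\xi_1b\xi_2^{-1}e=ub_{pp}/w$. Hence

$$I_{\mathcal C}=\Pr(\xi\in\mathcal C)-\frac{(E[1_{\mathcal C}u^2w^{-2}])^2}{E[1_{\mathcal C}\,u^2\|\xi_1e\|^2\,w^{-2}\|e'\xi_2^{-1}\|^2]}.$$

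Here $w^{-1}e'\xi_2^{-1}=e'(\xi_2\xi_2')^{-1}$. If $m\ge p+4$, then (3.1) and (4.1) show that $I_{\mathcal C}\to1-\kappa$.

If $m\le p+3$, factor the fraction over $\xi_1$ and $\xi_2$, writing $\mathcal C=\mathcal C_1\times\mathcal C_2$. The first factor tends to $\gamma$. The second is at most $(E1_{\mathcal C_2}w^{-2})^2/E1_{\mathcal C_2}w^{-4}$. For every $a>0$,

$$E1_{\mathcal C_2}w^{-2}\le a+\{\Pr(w^{-2}>a)\,E1_{\mathcal C_2}w^{-4}\}^{1/2}.$$

Since $Ew^{-4}=\infty$, the second factor tends to zero, and $I_{\mathcal C}\to1$.

(2) The $\mathcal N_p(0,V_l)$ density is everywhere at least $\det(I+t_l\Lambda'\Lambda)^{-1/2}$ times the $\mathcal N_p(0,\Sigma_2)$ density. This factor tends to one uniformly on compact subsets of $\mathcal G$. In bounding $D_j$ from below, we may therefore treat all the $x_l$ as $\mathcal N_p(0,\Sigma_2)$.

Under that law,

$$W+\sum_lx_lx_l'=\Gamma T\xi_2\xi_2'T'\Gamma,\qquad x_l=\Gamma T\xi_2o_l,$$

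where $\xi_2$ now has $m+d$ degrees of freedom. The matrix $O=(o_1,\dots,o_d)$ consists of $d$ columns of a uniform $p\times(m+d)$ matrix with orthonormal rows, and is independent of $\xi$. The data are functions of $(g\xi,O)$, and $\xi_2o_j\sim\mathcal N_p(0,I)$.

Take $\rho(g)b=\lambda Ab$, $\phi_j=s\delta_j$ and $\psi=ee'\xi_2o_j$. Then (4.2) again gives (4.3). Sign invariance gives

$$I_{\mathcal C}=E[1_{\mathcal C}(e'\xi_2o_j)^2]-E(e'o_j)^2\,\frac{(E[1_{\mathcal C}u^2])^2}{E[1_{\mathcal C}\,u^2\|\xi_1e\|^2w^{-2}]}.$$

This does not depend on $j$, so (4.4) holds. Now $E(e'o_j)^2=1/(m+d)$ and $1/Ew^{-2}=m+d-p-1$. Thus $I_{\mathcal C}\to1-\bar\kappa$. $\square$

**Proof of Proposition 3.** Let $\mathcal G$ be the upper triangular group. For $A\in\mathcal G$ and $s=t^{1/3}$, put

$$\Gamma=\operatorname{diag}(s^{-1},\dots,s^{-1},s),\qquad t\Sigma=\Gamma AA'\Gamma,\qquad \Sigma_2=I,$$

$$\tilde V=AA'+\Gamma^{-2},\qquad \tilde K=t\Gamma^{-1}K\Gamma .$$

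As $t\to\infty$, uniformly for $A$ in compact sets, we have $\Sigma\to0$, $\tilde V^{-1}\to ee'/A_{pp}^2$ and $t\operatorname{tr}\Delta_1\to1$. In particular, $\Sigma_2>\Sigma$ for large $t$. Since $\tilde V\ge ee'/(e'\tilde V^{-1}e)$,

$$tD_1=E\|(A^{-1}\tilde K-A'\tilde V^{-1})\tilde V^{1/2}\|^2\ge\frac{E\|A^{-1}\tilde Ke-A'\tilde V^{-1}e\|^2}{e'\tilde V^{-1}e}.$$

Thus (4.3) holds for large $t$, uniformly in $K$, with $\rho(A)b=Ab/A_{pp}$, $\phi=\tilde Ke$, $\psi=e$, $\xi=\xi_1$ and $O=W$. By sign invariance,

$$I_{\mathcal C}=\Pr(\xi_1\in\mathcal C)-\frac{\Pr(\xi_1\in\mathcal C)^2}{E[1_{\mathcal C}\|\xi_1e\|^2/u^2]}\ \longrightarrow\ 1-\frac{n-2}{n+p-3}.$$

Lemma 4 now gives (1).

For (2), take $A=I$ and write $S_0=\xi_1\xi_1'$. Then, almost surely,

$$\tilde Ke=aS_0(aS_0+\Gamma^{-1}W\Gamma^{-1})^{-1}e\ \longrightarrow\ \frac{S_0e}{e'S_0e}=\frac{\xi_1e}u .$$

By Fatou's lemma, $\liminf D_1/\operatorname{tr}\Delta_1\ge E\|\xi_1e/u-e\|^2=(p-1)/(n-2)$. $\square$

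## 5 The Common Mean Problem and Remarks

Let $X_i\sim\mathcal N_p(\mu,\Sigma_i)$ for $i=1,2$, $S_1\sim\mathcal W_p(\Sigma_1,n)$ and $S_2\sim\mathcal W_p(\Sigma_2,m)$ be independent, with unrestricted positive definite covariance matrices. Use the loss $(\hat\mu-\mu)'\Sigma_1^{-1}(\hat\mu-\mu)$. This is the case $d=t_1=1$ without the order restriction. Proposition 1 does not use that restriction, and Proposition 2 remains true on a larger parameter space.

Hence, for $n\ge p+1$ and $m\ge p+4$, the unbiased estimator

$$\hat\mu=X_1+\frac{S_1}{n+p+1}\Big(\frac{S_1}n+\frac{S_2}c\Big)^{-1}(X_2-X_1)$$

has risk at most $p-\kappa\operatorname{tr}\Sigma_1(\Sigma_1+\Sigma_2)^{-1}$. No estimator $X_1+K(S_1,S_2)(X_2-X_1)$ satisfies this bound for all parameters with a larger constant than $\kappa$.

Two values are not determined here. For nonlinear corrections with $n\ge p+1$ and $m\ge p+4$, we have shown only that the best guaranteed share lies in $[\kappa,\bar\kappa]$. For linear corrections with $n\le p$ and $m\ge p+4$, the exact value remains open, and Proposition 3 shows that it is not always $\kappa$.
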